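# DyNetKAT without the Infinitary Rule: One Projection Suffices for Confined Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground-complete axiomatization of DyNetKAT bisimilarity relies on the Approximation Induction Principle, a rule with infinitely many premises. We show that one premise is enough for *confined* policies. These are finite guarded recursive specifications, possibly under one outermost restriction, in which recursion does not multiply the components that use restricted channels. For two such policies of total size $\ell$, it suffices to compare their projections of depth $2^{2^{25\ell^3}}$. We also decide their bisimilarity in exponential time. Doubly exponential depth is necessary, and the problem is EXPTIME-hard, already for restriction-free policies with reconfiguration prefixes. The same proofs show that strong bisimilarity of guarded CCS without restriction and relabelling is EXPTIME-complete. With an arbitrary outermost restriction, no recursively enumerable axiom system is sound and ground-complete.

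## I. Introduction

DyNetKAT, due to Caltais, Hojjat, Mousavi and Tunç [1], extends NetKAT [2] with recursion, parallel composition and handshake communication. It models changes to the flow tables of a software defined network, and has since been used for race detection [3]. The main theorem of [1] states that an axiom system $E_{DNK}$ is sound and ground-complete for bisimilarity. Recursion is handled by the rule

$$\text{(AIP)}\qquad \text{from } \pi_k(d_1)\equiv\pi_k(d_2)\text{ for all }k\in\mathbb N,\ \text{ infer } d_1\equiv d_2,$$

where $\pi_k$ stops a policy after $k$ steps. A derivation that uses (AIP) is infinite, so the theorem gives neither finite proofs nor a decision procedure. Counting states does not help, because recursion through parallel composition creates infinitely many.

The closest earlier results concern basic parallel processes (BPP). Christensen, Hirshfeld and Moller proved their bisimilarity decidable and gave a complete finitary proof system [4]. The method also covers handshake communication [5], and so applies in essence to restriction-free DyNetKAT. It has been extended to a congruence on Petri nets [6]. Its termination argument uses Dickson's lemma and gives no elementary bound.

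For BPP *without* communication, bisimilarity is PSPACE-complete, by Jančar [7] and Srba [8]. For networks of finite automata with *enforced* synchronisation, it is EXPTIME-hard [9]. For BPP with communication and no restriction, we know of no earlier elementary upper bound and no lower bound beyond PSPACE. We close this gap, for a class that also admits the use of restriction illustrated in [1].

### A. Running Example

**Example 1.** Consider a variant of the firewall of [1] that creates a log record whenever a connection is opened. Let *in* and *out* be the NetKAT policies that forward inwards and outwards.

$$\begin{aligned}
\mathit{Host}&\triangleq \mathit{req}!\mathbf 1;\mathit{Host}\ \oplus\ \mathit{end}!\mathbf 1;\mathit{Host}\\
\mathit{Sw}&\triangleq \mathit{out};\mathit{Sw}\ \oplus\ \mathit{req}?\mathbf 1;(\mathit{Sw}'\parallel \mathit{log}!\mathbf 1;\bot)\\
\mathit{Sw}'&\triangleq \mathit{out};\mathit{Sw}'\ \oplus\ \mathit{in};\mathit{Sw}'\ \oplus\ \mathit{end}?\mathbf 1;\mathit{Sw}
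\end{aligned}$$

Let $\mathcal L$ contain the send and receive actions on *req* and *end*. The policy $\delta_{\mathcal L}(\mathit{Host}\parallel\mathit{Sw})$ enforces these handshakes. It has infinitely many inequivalent states, since records accumulate. Our results apply because the records do not use restricted channels.

### B. Our Contributions

For finite guarded specifications over finite packet domains, we prove the following.

- On confined policies (Definition 1), $E_{DNK}$ stays sound and ground-complete when (AIP) is cut down to one premise of doubly exponential depth (Theorem 1).
- Bisimilarity of confined policies is decidable in exponential time (Theorem 2).
- The problem is EXPTIME-hard and doubly exponential depth is necessary, even without restriction (Theorem 3). These lower bounds use the prefixes $\mathbf{rcfg}_{x,z}$ from the signature of $E_{DNK}$. EXPTIME-completeness carries over to guarded CCS without restriction and relabelling (Corollary 1).
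- If the outermost restriction is arbitrary, no recursively enumerable system is sound and ground-complete (Proposition 2). This adapts Jančar's argument for Petri nets [10].

The upper bounds start from Jančar's idea of measuring the distance to disabling a class of transitions [7]. In his setting these distances are linear in the numbers of components. Communication destroys linearity. Our main step recovers enough of it, by a descent in the spirit of unique decomposition proofs [11]. The algorithm refines a finite base, as in [12]. The lower bounds move a parity along a path, as in [13], and use anonymous announcements to share a hidden bit, as in [14].

### C. Structure of Paper

Section II defines confined policies and translates them into multiset rewriting. Section III proves the completeness theorem. Section IV gives the decision procedure and Section V the lower bounds. Section VI concludes.

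## II. The Language

### A. Brief Overview of DyNetKAT

Packets have finitely many fields with finite domains. A **dup**-free NetKAT policy $z$ denotes a relation on packets. *Plain* policies are given by

$$d::=\bot\mid a;d\mid d\oplus d\mid d\parallel d\mid X,\qquad a::=z\mid x?z\mid x!z\mid \mathbf{rcfg}_{x,z}.$$

Variables are defined by finitely many equations $X\triangleq d$. We assume throughout that these are *guarded*: every cycle of references between variables passes through a prefix.

The policy $z;d$ moves to $d$ with label $(\sigma,\sigma')$ whenever $z$ relates packet $\sigma$ to $\sigma'$. Every other prefix is its own label. The operator $\oplus$ is choice. The operator $\parallel$ interleaves its operands, and also lets $x?z$ and $x!z$ occur together with label $\mathbf{rcfg}_{x,z}$. Since $E_{DNK}$ includes the NetKAT axioms, we identify communicated policies that have the same denotation. The restriction $\delta_{\mathcal L}(d)$ blocks a finite set $\mathcal L$ of send and receive actions.

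Configurations in [1] also carry packet lists. Bisimulations there are tested on all lists, and the label of a step determines how the lists change. Hence DyNetKAT bisimilarity $\sim$ is ordinary strong bisimilarity for the transitions above. We write $\sim_k$ for bisimilarity up to $k$ steps. Thus $d\sim_k e$ iff $\pi_k(d)\sim\pi_k(e)$, and finite branching gives ${\sim}=\bigcap_k{\sim_k}$.

Let $E^-$ be $E_{DNK}$ without (AIP), with the defining equations counted as axioms. It makes $\oplus$ associative, commutative and idempotent with unit $\bot$. It also contains

$$\pi_0(d)\equiv\bot,\quad \pi_k(\bot)\equiv\bot,\quad \pi_k(d\oplus e)\equiv\pi_k(d)\oplus\pi_k(e),\quad \pi_{k+1}(\mathit{at};d)\equiv \mathit{at};\pi_k(d).$$

Here $\mathit{at}$ ranges over *atomic* prefixes, of which there is one for each label. We use two results from [1, Section III].

- **Soundness.** Equations derivable in $E^-$ hold for $\sim$, which is a congruence.
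- **Normalization.** Every guarded policy, possibly containing restrictions, is provably equal to a finite sum of terms $\mathit{at};d$. After unfolding variables, this is a structural induction that does not use (AIP).

### B. Confined Policies

Write $e\triangleright e'$ if $e'$ is an immediate subpolicy of $e$, or if $e$ is a variable with $e\triangleq e'$. We say that $e$ *depends on* $e'$ if $e\triangleright^*e'$. A plain policy is *$\mathcal L$-active* if it depends on a term $x?z;e$ or $x!z;e$ such that at least one of $x?z$ and $x!z$ belongs to $\mathcal L$.

**Definition 1 (Confinement).** Let $d$ be plain. The policy $\delta_{\mathcal L}(d)$ is *confined* if $d$ depends on no term $e_1\parallel e_2$ that lies on a $\triangleright$-cycle and has two $\mathcal L$-active operands. Every plain policy $d$ also counts as confined, and is treated as $\delta_\emptyset(d)$.

Example 1 is confined, as are the restricted synchronising controllers of [1]. The *size* $\ell\ge2$ of a pair of policies is the number of symbols needed to write both, including the equations, restriction sets and field domains.

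### C. Spawning Systems

**Definition 2 (Spawning Systems).** A *spawning system* has a finite set $H$ of *controls*, a set $P$ of $n\ge1$ *places*, and finitely many rules

$$h\xrightarrow{a}(h',V)\qquad\text{and}\qquad p\xrightarrow{a}V,$$

with $h,h'\in H$, $p\in P$, $V\in\mathbb N^P$ and $|V|\le m$, where $m\ge2$. It also has a symmetric partial function $\gamma$ from pairs of labels to labels, whose results never occur as its arguments.

A *state* consists of a control and a multiset of places, whose elements are called *tokens*. A transition either applies one rule, or applies two rules with labels $a,b$ to distinct participants. In the second case $\gamma(a,b)$ must be defined, and it is the label of the transition. The participants are the control and the tokens.

For a state $s$, let $s(p)$ be its number of tokens on $p$, let $|s|$ be the total number, and put $\|s\|=|s|+1$. The state $s+Y$ has the additional tokens $Y$. The state $s|_T$ keeps the control and the tokens in $T\subseteq P$. The multiset $cF$ has $c$ tokens on each place of $F\subseteq P$.

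As is customary for norms in the presence of communication [5], results of $\gamma$ have *weight* 2 and other labels have weight 1. Every path can then be *serialized*: it can be replaced by a path of single-rule transitions with the same endpoints and weight.

**Lemma 1 (Contexts).** If $s\sim_k t$, then $s+Y\sim_k t+Y$.

*Proof.* Use induction on $k$. A transition of $s+Y$ uses only $s$, only $Y$, or one rule of each. Answer the part in $s$ from $t$, and copy the part in $Y$. In the third case the label used in $s$ has weight 1, so the answer is a single rule and can join the same handshake. The results have the form $s'+Y'$ and $t'+Y'$ with $s'\sim_{k-1}t'$. ∎

**Lemma 2 (Translation).** From two confined policies of size $\ell$ one can compute, in time $2^{O(\ell^2)}$, a spawning system with $n\le\ell$, $m=4\ell$ and $|H|\le2(2^\ell+1)^\ell$. Each policy is bisimilar to a computed state with at most one token.

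*Proof.* Let $P$ consist of the plain subterms of the policies and equations, and put $\gamma(x?z,x!z)=\mathbf{rcfg}_{x,z}$. The rules for places follow the operational semantics.

- A term $a;e$ has a rule to $\{e\}$ for each of its labels.
- Sums and variables inherit the rules of their operands and definitions.
- A term $e_1\parallel e_2$ has a rule to $V_1+\{e_2\}$ for each rule $e_1\to V_1$, and symmetrically. It has a rule to $V_1+V_2$ for each communicating pair of rules.

By guardedness a derivation has height at most $\ell$, and it contains at most one handshake. Hence right-hand sides have size at most $2\ell$. Since $\parallel$ is associative and commutative up to $\sim$, a multiset of places is bisimilar to the parallel composition of its elements.

Consider one of the policies, $\delta_{\mathcal L}(d)$, and the terms on which $d$ depends. Put $\varphi(e)=0$ if $e$ is not $\mathcal L$-active. Otherwise put $\varphi(e)=2^r$, where $r\le\ell$ is the number of terms on which $e$ depends. Extend $\varphi$ additively to multisets.

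The value of $\varphi$ does not increase along $\triangleright$. Moreover, $\varphi(e_1)+\varphi(e_2)\le\varphi(e_1\parallel e_2)$: if both operands are active, confinement implies that each depends on fewer terms than the composition. By induction on derivations, every rule $e\to V$ has $\varphi(V)\le\varphi(e)$.

As controls for this policy take the multisets $A$ of active terms with $\varphi(A)\le2^\ell$. Suppose that the multiset $A$ has a transition with label $a\notin\mathcal L$ to $A'+V$, where $A'$ is active and $V$ is inactive. Then add the rule $A\xrightarrow{a}(A',V)$. Here $|V|\le4\ell$.

Inactive terms produce only inactive terms. Neither their labels nor the labels with which they communicate lie in $\mathcal L$. Hence, for inactive $Y$, relating $(A,Y)$ to $\delta_{\mathcal L}$ applied to the composition of $A+Y$ gives a bisimulation up to $\sim$. The required state is the one with $A+Y=\{d\}$. There are at most $2^\ell$ packets, so all labels and rules can be computed within the stated time. ∎

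## III. Semantic Results

Fix a spawning system, and put

$$B=\max\{|H|+n,\ n!+n,\ 8m^n\},\qquad \Gamma=B^{50n^2}.$$

We describe bisimilarity by numerical invariants called measures. A measure may depend arbitrarily on a bounded part of the state, but it is linear in the rest. Along the way we count the steps needed to observe each invariant.

### A. Observation Depth

**Definition 3 (Depth).** A function $f$ on states *has depth* $\mu\ge1$ if $f(s)=f(t)$ whenever $s\sim_kt$ for some $k\ge\mu\max(\|s\|,\|t\|)$. A set has depth $\mu$ if its characteristic function does.

A function of depth $\mu$ also has every larger depth. Let $\mathrm{dist}_K(s)$ be the least weight of a path from $s$ into the set $K$, or $\infty$ if there is none.

**Lemma 3 (Depth Calculus).**

(a) A function determined by the values of a family of functions of depth $\mu$ has depth $\mu$.

(b) If $f$ has depth $\mu$, then $s\mapsto f(s+Y)$ has depth $(1+|Y|)\mu$.

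(c) If $f$ has depth $\mu$, then $s\mapsto\{(a,f(s')):s\xrightarrow{a}s'\}$ has depth $B\mu$.

(d) Let $K$ have depth $\mu$, and let $c\ge1$. If every finite value $\mathrm{dist}_K(s)$ is at most $c\|s\|$, then $\mathrm{dist}_K$ has depth $cB\mu$.

*Proof.* Part (a) is immediate, and (b) follows from Lemma 1. A transition adds at most $2m$ tokens and $2m+2\le B$, which gives (c).

For (d), let $M=\max(\|s\|,\|t\|)$ and $s\sim_kt$ with $k\ge cB\mu M$. If $\mathrm{dist}_K(s)$ is finite, an optimal path from $s$ to some $s'\in K$ has at most $cM$ steps. Match it from $t$, reaching $t'$. Both $\|s'\|$ and $\|t'\|$ are at most $(2m+1)cM$, and $s',t'$ are bisimilar for at least $(2m+1)c\mu M$ further steps. Hence $t'\in K$ and $\mathrm{dist}_K(t)\le\mathrm{dist}_K(s)$. The converse is symmetric. ∎

A set $K$ is *$F$-invariant* if $s\in K\Leftrightarrow s+p\in K$ for all states $s$ and all $p\in F$.

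**Lemma 4 (Localization).** Let $F_0\subseteq\Lambda\subseteq P$ and $c\ge1$. Let $D$ be an $F_0$-invariant set of depth $\mu$, and let $v\in D$. Suppose that for $p\in\Lambda$, $s+p\in D$ implies $s\in D$, and that the converse holds when $s(p)\ge c$.

Then there are $F$ with $F_0\subseteq F\subseteq\Lambda$ and an $F$-invariant set $K$ of depth $(1+nc)\mu$ such that $v\in K\subseteq D$, and $s(p)<c$ for all $s\in K$ and $p\in\Lambda\setminus F$.

*Proof.* Choose $F$ maximal between $F_0$ and $\Lambda$ subject to $v+cF\in D$. Put

$$K=\{s:\ s+cF\in D,\ \text{ and }\ s+c(F\cup\{p\})\notin D\text{ for all }p\in\Lambda\setminus F\}.$$

Then $v\in K\subseteq D$, and Lemma 3(a,b) gives the depth. Adding a token to a place that already holds $c$ tokens does not affect membership in $D$, for places in $\Lambda$. This gives both $F$-invariance and the bound on $s(p)$. ∎

### B. Cells and Measures

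For $F\subseteq P$, let $\nu_F(p)$ be the least weight needed to rewrite the token $p$ into a possibly empty multiset over $F$. The places where $\nu_F$ is finite are *light* and form the set $\Lambda_F$. The others are *heavy* and form $T_F$. We extend $\nu_F$ additively to multisets, ignoring the control when we apply it to a state. Three facts will be used.

- On light places, $\nu_F\le2m^n\le B/4$, because an optimal rewriting tree repeats no place along a branch. Also, $\nu_F(p)=0$ iff $p\in F$.
- Every rule for a heavy place produces a heavy token. So the number of heavy tokens never decreases.
- If $F\subseteq F'\subseteq\Lambda_F$, then $\Lambda_{F'}=\Lambda_F$.

**Definition 4 (Cells).** An *$F$-cell of width* $b\ge1$ is an $F$-invariant set whose members have at most $b$ tokens outside $F$ and at most $|T_F|!$ tokens in $T_F$.

**Definition 5 (Measures).** An *$F$-measure* is a function $f$ from states to $\mathbb Z\cup\{\infty\}$ with the following properties.

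(M1) $f(s+p)=f(s)+\nu_F(p)$ for $p\in\Lambda_F$.

(M2) If $f(s)=\infty$ and $s\to s'$, then $f(s')=\infty$.

(M3) If $f(s)$ is finite, then $s$ has at most $|T_F|!$ tokens in $T_F$, and $|f(s|_{T_F})|\le\Gamma$.

The distance to a cell need not satisfy (M1). It does so once enough light tokens have been added.

**Lemma 5 (Distances).** Let $K$ be an $F$-cell of width $b$ and depth $\mu$. Write $\Lambda=\Lambda_F$ and $\nu=\nu_F$.

(a) For $p\in\Lambda$ we have $\mathrm{dist}_K(s+p)\le\mathrm{dist}_K(s)+\nu(p)$, with equality if $s(p)\ge b$.

(b) The function $\mathrm{dist}_K$ has depth $bB^4\mu$.

(c) If $b^2B^5\le\Gamma$, then
$$g_K(s)=\mathrm{dist}_K(s+b\Lambda)-\nu(b\Lambda)$$
is an $F$-measure of depth $b^2B^5\mu$. It satisfies $-bB^2\le g_K\le\mathrm{dist}_K$, and $g_K(s)\le w+g_K(s')$ for every transition $s\to s'$ of weight $w$.

*Proof.* View a serialized path as a forest. Its roots are the initial control and tokens. The children of a node are the products of the rule applied to it. Different subtrees can be executed independently.

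(a) For the inequality, rewrite the extra token into $F$. For the equality, take an optimal path from $s+p$ into $K$, if one exists. Among the at least $b+1$ initial tokens on $p$, one has all its final descendants in $F$. Its tree has weight at least $\nu(p)$. Deleting that tree leaves a path from $s$ into $K$.

(b) Take an optimal forest. Its *skeleton* consists of the final control, the final tokens outside $F$, and their ancestors. The skeleton has at most $b+1$ leaves, so it splits into at most $4b$ unbranched chains.

No chain repeats a place or a control. Otherwise we could cut out the repetition, which lowers the weight and removes only final tokens in $F$. So the skeleton has at most $4bB$ nodes.

Each maximal subtree outside the skeleton rewrites a token into $F$, and by optimality has weight at most $B/4$. Therefore
$$\mathrm{dist}_K(s)\le4bB(2+mB/4)+|s|B/4\le bB^3\|s\|.\tag{1}$$
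Now apply Lemma 3(d).

(c) Part (a) gives (M1) and $g_K\le\mathrm{dist}_K$. The lower bound follows from $\nu(b\Lambda)\le bB^2$. Transitions survive the addition of $b\Lambda$, which gives the transition inequality and (M2).

The bound on heavy tokens holds because their number never decreases. If $s$ has no light tokens and $g_K(s)$ is finite, then $\|s+b\Lambda\|\le2bB$. By (1), $|g_K(s)|\le b^2B^5$, which proves (M3). The depth follows from (b), Lemma 3(b) and $1+nb\le bB$. ∎

**Lemma 6 (Stabilization).** There is $\lambda\le2^{B^{8n}}$ such that, for every $F$, states that agree on all $F$-measures of depth $\lambda$ also agree on all $F$-measures of depth $\Gamma\lambda$.

*Proof.* Fix $F$. Group the states with at most $n!$ heavy tokens according to $s|_{T_F}$, and put all other states in one further group. There are at most $B^{n+1}$ groups.

Let $s$ and $t$ range over two fixed groups. By (M1) and (M3), agreement on a given $F$-measure is always true, always false, or equivalent to an equation
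$$\nu_F(s|_{\Lambda_F})-\nu_F(t|_{\Lambda_F})=\text{constant}.$$
Equations with different constants are incompatible. So agreement on a family of $F$-measures has one of the same three forms, and it changes at most twice as the family grows.

Over all $F$ and all pairs of groups there are at most $2^{n+1}B^{2n+2}\le B^{5n}$ changes. Hence some $\lambda=\Gamma^i$ with $0\le i\le B^{5n}$ has the required property. Since $\log_2\Gamma\le B^3$, the bound follows. ∎

Fix this $\lambda$. Write $s\approx_Ft$ if $s$ and $t$ agree on all $F'$-measures of depth $\lambda$ with $F\subseteq F'\subseteq\Lambda_F$. They then also agree on those of depth $\Gamma\lambda$. Each class of $\approx_F$ has depth $\lambda$. By (M1), each class is $F$-invariant, and
$$s+p\approx_Ft+p\iff s\approx_Ft\qquad(p\in\Lambda_F).\tag{2}$$

### C. Measures Determine Bisimilarity

Passing from $\mathrm{dist}_K$ to $g_K$ loses information. The next lemma shows that measures for larger sets $F'$ recover it. Put
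$$b_i=B^{4i+1},\qquad \mu_i=B^{2+8i(i+1)}\lambda.$$
Then $b_{i+1}=b_iB^4$ and $\mu_{i+1}=b_i^4B^{12}\mu_i$. Also $b_n^2B^5\le\Gamma$ and $\mu_{n+1}\le\Gamma\lambda$.

**Lemma 7 (Descent).** Let $0\le i\le n$ and $|F|\ge i$. Every $F$-cell $K$ of width $b_i$ and depth $\mu_i$ is a union of $\approx_F$-classes.

*Proof.* We use downward induction on $i$. Write $b=b_i$ and $\mu=\mu_i$, and omit the subscript $F$ from $\Lambda,T,\nu,\approx$. Call a set *closed* if it is a union of $\approx$-classes. The measures constructed below have depth $\mu_{i+1}\le\Gamma\lambda$, so they are constant on these classes.

If $F=\Lambda$, then $K=\{s:g_K(s)=0\}$ is closed. This covers the case $i=n$. Otherwise, choose $p_0\in\Lambda\setminus F$ with $\nu(p_0)$ least, and suppose that $K$ is not closed.

*Step 1: a cell that avoids $p_0$.* The sets $\{s:s+jp_0\in K\}$ are $F$-cells of width $b$, and they are empty for $j>b$. Replace $K$ by the last one that is not closed. Now $K$ has depth $2b\mu$, and $\{s:s+p_0\in K\}$ is closed. Let $g=g_K$, a measure of depth $b^3B^6\mu$.

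Choose a class $Q$ that meets both $K$ and its complement. At least one of $Q\cap K$ and $Q\setminus K$ has no member with a token on $p_0$. Otherwise there would be equivalent states $u+p_0\in K$ and $v+p_0\notin K$. By (2), this contradicts the closedness of $\{s:s+p_0\in K\}$. Let $K^*$ be a part that avoids $p_0$.

On $Q$, the measure $g$ has a constant value $r\le0$. For $s\in Q$ we get $\nu(s|_\Lambda)=r-g(s|_T)\le bB^2$. So $s$ has at most $bB^2+n!$ tokens outside $F$. Consequently $K^*$ is an $F$-cell of width $b^*=bB^3$ and depth $2b\mu$.

*Step 2: detecting new heavy tokens.* Put $\mathrm{cap}(s)=\infty$ if $g(s)=\infty$, and otherwise
$$\mathrm{cap}(s)=\max\{|Y|:Y\in\mathbb N^T,\ g(s+Y)<\infty\}.$$
Finite values are at most $n!$, and light tokens do not affect the value. Hence $\mathrm{cap}$ is a $\Lambda$-measure of depth $b^3B^7\mu$. Let $\kappa$ be its value on $Q$.

Suppose $s\to s'$ and $g(s')<\infty$. Then $\mathrm{cap}(s)\ge\mathrm{cap}(s')$, because $s+Y\to s'+Y$. The inequality is strict if the step rewrites a light token into a multiset $V$ that contains a heavy token. Indeed, by (M1), $g(s'+Y)<\infty$ then implies $g(s+V|_T+Y)<\infty$.

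*Step 3: a set that ignores $p_0$.* Call a step $s\to s'$ of weight $w$ *tight* if $g(s)=w+g(s')$. By Lemma 5(c), a path from $s$ into $K^*$ has weight at least $g(s)-r$. Equality holds iff all its steps are tight. Define
$$E=\{s:\ \mathrm{cap}(s)=\kappa\ \text{ and }\ \mathrm{dist}_{K^*}(s)=g(s)-r\}.$$
Then $E\cap Q=K^*$, and $E$ has depth $b^3B^8\mu$ by Lemma 5(b). For $p\in\Lambda$, Lemma 5(a) shows that $s\in E$ implies $s+p\in E$, and that the converse holds when $s(p)\ge b^*$.

We claim that the converse always holds for $p\in F\cup\{p_0\}$. Let $s+p\in E$, and serialize an optimal path into $K^*$. All its steps are tight, and $\mathrm{cap}$ equals $\kappa$ throughout. By Step 2, a rule $p'\to V$ applied to a light token on this path produces only light tokens. Tightness then gives $\nu(V)=\nu(p')-w$, where $w$ is the weight of the rule. In particular, tokens in $F$ never move.

- If $p\in F$, delete the extra token from the whole path.
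- If $p=p_0$, the extra token must move, since $K^*$ avoids $p_0$. Its rule has $\nu(V)<\nu(p_0)$. By the choice of $p_0$, the multiset $V$ lies in $F$, so the rule has weight $\nu(p_0)$. Delete the token, this step and $V$.

In both cases we obtain a path from $s$ into $K^*$ of weight $g(s)-r$. So $s\in E$, as claimed.

*Step 4: enlarging $F$.* The set $D=\{s:g(s)<\infty\}\setminus E$ satisfies the hypotheses of Lemma 4 with $c=b^*$ and $F_0=F\cup\{p_0\}$. Apply that lemma to a state $v\in Q\setminus K^*$. We obtain $F'$ with $F\subsetneq F'\subseteq\Lambda$, and an $F'$-invariant set $K'$ with $v\in K'\subseteq D$.

We have $T_{F'}=T$, and $g$ is finite on $K'$. Thus $K'$ is an $F'$-cell of width $n!+nb^*\le b_{i+1}$ and depth $(1+nb^*)b^3B^8\mu\le\mu_{i+1}$. By induction, $K'$ is a union of $\approx_{F'}$-classes. Since $\approx_F$ refines $\approx_{F'}$, it contains all of $Q$. This is impossible, because $K^*$ is nonempty and disjoint from $D$. ∎

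**Proposition 1 (Characterization).** Two states of a spawning system are bisimilar iff they agree on all measures of depth $\lambda$. In particular, $s\sim_kt$ implies $s\sim t$ when $k\ge2^{B^{8n}}\max(\|s\|,\|t\|)$.

*Proof.* Bisimilar states agree on every function that has a depth. For the converse, we show that agreement is a bisimulation. Let $u$ and $v$ agree, and let $u\xrightarrow{a}u'$.

Let $\mathcal F$ be the family of measures of depth $\lambda$ that are finite at $u$. For $f\in\mathcal F$, write $T_f$ for its set of heavy places. Put $T_0=\bigcup_{f\in\mathcal F}T_f$ and $\Lambda_0=P\setminus T_0$.

Consider the states $s$ at which all members of $\mathcal F$ are finite. Call a transition $s\xrightarrow{a}s'$ from such a state *good* if
$$f(s')-f(s)=f(u')-f(u)\quad\text{for all }f\in\mathcal F,$$
where the value $\infty$ is allowed. A good transition $v\xrightarrow{a}v'$ is the answer we need, because the measures outside $\mathcal F$ are infinite at both $u'$ and $v'$ by (M2).

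Let $D$ consist of those considered states that have no good transition. Then $u\notin D$. Suppose that $v\in D$.

By Lemma 3(a,c), $D$ has depth $B\lambda$. By (M1), adding or removing an unused token $p\in\Lambda_0$ preserves goodness. Hence $s+p\in D$ implies $s\in D$. The converse holds if $s(p)\ge2$, since a transition uses at most two tokens.

Lemma 4, with $c=2$ and $F_0=\emptyset$, gives $F\subseteq\Lambda_0$ and an $F$-invariant set $K$ of depth $B^2\lambda=\mu_0$, with $v\in K\subseteq D$. Members of $K$ have at most one token on each place of $\Lambda_0\setminus F$.

We check that $K$ is a cell. Every rule for a place of $T_0$ produces a token in $T_0$, so $T_0\subseteq T_F$. Let $j=|T_F|$ and $s\in K$. We need $s$ to have at most $j!$ tokens in $T_F$.

- If $j=0$, there is nothing to prove.
- If $T_f=T_F$ for some $f\in\mathcal F$, this is (M3).
- Otherwise each $T_f$ has fewer than $j$ places. Every place of $T_F$ then holds at most $(j-1)!$ tokens, which gives at most $j!$ in total.

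So $K$ is an $F$-cell of width $n!+n\le b_0$. Since $u\approx_Fv$, Lemma 7 gives $u\in K\subseteq D$, a contradiction. ∎

### D. Soundness and Completeness

Put $N(\ell)=2^{2^{25\ell^3}}$. Let $E^1_{DNK}$ consist of $E^-$ and the following rule, for pairs $d_1,d_2$ of confined policies of size $\ell$:

$$(\mathrm{AIP}_1)\qquad\frac{\pi_{N(\ell)}(d_1)\equiv\pi_{N(\ell)}(d_2)}{d_1\equiv d_2}.$$

All derivations in this system are finite.

**Theorem 1 (Soundness & Completeness).** The system $E^1_{DNK}$ is sound. For confined policies $d_1,d_2$ of size $\ell$,
$$d_1\sim d_2\iff E^-\vdash\pi_{N(\ell)}(d_1)\equiv\pi_{N(\ell)}(d_2)\iff E^1_{DNK}\vdash d_1\equiv d_2.$$

*Proof.* The system of Lemma 2 has $B\le2^{3\ell^2}$ and $n\le\ell$, and its two initial states have $\|s\|\le2$. Since $2\cdot2^{B^{8n}}\le N(\ell)$, Proposition 1 shows that $d_1\sim_{N(\ell)}d_2$ implies $d_1\sim d_2$. So $(\mathrm{AIP}_1)$ is sound, and hence so is $E^1_{DNK}$.

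Now let $d_1\sim d_2$. By induction on $k$, normalization and the projection axioms turn $\pi_k(d_i)$ into a finite term built from $\bot$, $\oplus$ and atomic prefixes. For $k=N(\ell)$, the two resulting terms are bisimilar.

Bisimilar terms of this kind are provably equal in $E^-$, by induction on their height. Each summand of either term has a counterpart in the other with the same prefix and a bisimilar continuation. The continuations are provably equal by induction, and the laws of $\oplus$ then equate the sums. This derives the premise of $(\mathrm{AIP}_1)$ in $E^-$, and the rule gives $d_1\equiv d_2$. ∎

## IV. A Decision Procedure

Expanding the projections in Theorem 1 would be expensive. Proposition 1 gives a faster method, because it implies that small bisimilar pairs generate all others.

We use Pottier's bound [15]. Let $A$ be an integer matrix of rank $r$ in which the absolute values in each row sum to at most $c$. Then the entries of every minimal nonzero solution of $Ax=0$ over $\mathbb N$ sum to at most $(1+c)^r$. Every solution over $\mathbb N$ is a sum of minimal ones.

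Put $\theta=n!+1$ and $R=n\theta+(1+5\Gamma)^{2n+1}$. A state is *small* if it has at most $R$ tokens.

**Lemma 8 (Small Generators).** If $s\sim t$, there is a sequence of states from $s$ to $t$, each with at most $|s|+|t|$ tokens, in which consecutive states have the form $u+Y$ and $v+Y$ with $u,v$ small and bisimilar.

*Proof.* Obtain $s_0,t_0$ from $s,t$ by truncating every multiplicity at $\theta$. Let $V$ range over multisets on the places where $s_0$ has $\theta$ tokens, and let $W$ do the same for $t_0$.

By (M1) and (M3), a measure is finite at $s_0+V$ iff it is finite at $s$, and in that case the places available to $V$ are light for it. The same holds for $t$. By Proposition 1, $s_0+V\sim t_0+W$ is therefore equivalent to the equations
$$\nu_F(V)-\nu_F(W)=f(t_0)-f(s_0),$$
one for every $F$ and every $F$-measure $f$ of depth $\lambda$ that is finite at $s$.

The coefficients have absolute value at most $B/4$, and the right-hand sides at most $4\Gamma$. Homogenize the system with one more unknown. Its rank is at most $2n+1$ and its row sums are at most $5\Gamma$.

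By Pottier's bound, the solution representing $(s,t)$ is the sum of one solution $(V_0,W_0)$ and homogeneous solutions $(V_i,W_i)$ for $1\le i\le j$, each of size at most $R-2n\theta$ or, more simply, at most $(1+5\Gamma)^{2n}$. The latter bound holds because the original system is consistent in at most $2n$ unknowns, so homogenization leaves its rank at most $2n$.

Put $s_1=s_0+V_0$ and $t_1=t_0+W_0$. The pairs $(s_1,t_1)$ and $(s_1+V_i,t_1+W_i)$ are bisimilar. They are small, since $n\theta+2(1+5\Gamma)^{2n}\le R$.

Start from $s=s_1+\sum_{i\ge1}V_i$. For each $i\ge1$ in turn, replace $s_1+V_i$ by $t_1+W_i$, and then replace $t_1$ by $s_1$. Finally replace $s_1$ by $t_1$. This reaches $t$, and no intermediate state has more than $|s|+|t|$ tokens. ∎

**Theorem 2 (Upper Bound).** Bisimilarity of confined policies of size $\ell$ is decidable in time $2^{O(\ell^6)}$.

*Proof.* Apply Lemma 2. For a symmetric relation $\mathcal R$ on small states, form a graph on the states with at most $2R+4m$ tokens. Its edges are the pairs $(u+Y,v+Y)$ with $(u,v)\in\mathcal R$. Let $\widehat{\mathcal R}$ be connectivity in this graph.

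Start with all pairs of small states. Delete $(u,v)$ and $(v,u)$ whenever some transition $u\xrightarrow{a}u'$ has no answer $v\xrightarrow{a}v'$ with $u'\mathrel{\widehat{\mathcal R}}v'$. Repeat until nothing changes.

Successors of small states have at most $R+2m$ tokens. By Lemma 8, no bisimilar pair is ever deleted.

Conversely, the final relation is contained in every $\sim_k$, by induction on $k$. If $\mathcal R\subseteq{\sim_k}$, then $\widehat{\mathcal R}\subseteq{\sim_k}$ by Lemma 1 and transitivity, so $\mathcal R\subseteq{\sim_{k+1}}$.

Thus the final relation is bisimilarity on small states, which include the two inputs. The running time is polynomial in the number of rules and in $|H|(2R+4m+1)^n=B^{O(n^4)}=2^{O(\ell^6)}$. ∎

## V. Lower Bounds

In this section all messages are $\mathbf 1$. We write $x?$, $x!$ and $[x]$ for $x?\mathbf 1$, $x!\mathbf 1$ and $\mathbf{rcfg}_{x,\mathbf 1}$. A *signal* is a send action on a channel on which nothing receives.

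Without restriction, components cannot be forced to synchronise. We instead penalise Attacker, in the bisimulation game, for moving a component at the wrong time. The difference between the two sides is a sum of hidden vectors, one in each component. A wrongly timed move lets Defender cancel this difference.

### A. Inhibition Games

**Definition 6 (Inhibition Games).** An *inhibition game* has $k\ge2$ finite automata with disjoint state sets. Automaton 1 has a state *goal*. Each transition $t$ has a *colour* $v_t\in\mathbb Z_2^2$ and a set $I_t$ of *inhibitors*. An inhibitor is a state of another automaton or one of two symbols $U_0,U_1$.

A position consists of a state of each automaton, a multiset over $\{U_0,U_1\}$, and a vector $\varepsilon\in\mathbb Z_2^2$. Attacker has two kinds of move.

- He may replace one $U_i$ by two copies of $U_{1-i}$.
- He may fire a transition $t$ from a current state, provided that no member of $I_t$ is present. Defender then chooses $\varepsilon$ or $\varepsilon+v_t$ as the new vector.

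Attacker wins on reaching a position with automaton 1 at *goal* and $\varepsilon\ne0$.

**Lemma 9 (Encoding).** From an inhibition game and a position, with its multiset listed explicitly, one can compute in polynomial time plain policies $d_1,d_2$ with the following properties.

(a) If Attacker can force a win, then $d_1\not\sim d_2$.

(b) If Attacker cannot force a win within $r$ moves, then $d_1\sim_rd_2$.

*Proof.* For $1\le j<k$, join automata $j$ and $j+1$ by two *links*, with indices 1 and 2. Number the pairs $(e,g)$ of a link and a bit as $i(e,g)\in\{1,\dots,M\}$, where $M=4(k-1)$.

We use a channel $x_t$ for each transition, one further channel $y$, and signals $\mathit{tick}$, $u_i$, $\mathit{add}_{j,v}$ and $\mathit{set}_{e,g}$. Define
$$Z\triangleq\mathit{tick};\bot,\qquad \mathit{Lock}\triangleq\bigoplus_t x_t!;\mathit{Lock},$$
$$U_i\triangleq u_i;(U_{1-i}\parallel U_{1-i})\ \oplus\bigoplus_{t:\,U_i\in I_t}x_t!;U_i.$$
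Write $Z^h$ for $h$ parallel copies of $Z$.

Automaton $j$ is represented by variables $C=C_j(q,\beta,\rho)$. Here $q$ is its state and $\beta\in\mathbb Z_2^2$ is its hidden vector. The partial function $\rho$ assigns bits, called *marks*, to the at most four links at $j$. The variable $C$ is the sum of the following terms.

1. For each transition $t:q\to q'$, the terms $[x_t];C_j(q',\beta',\rho)$ with $\beta'\in\{\beta,\beta+v_t\}$, and the terms $x_t?;C_j(q',\beta',\rho)$ with $\beta'$ arbitrary.
2. The term $x_t!;C$ for each $t$ with $q\in I_t$.
3. The term $\mathit{add}_{j,v};C_j(q,\beta+v,\rho)$ for each $v\in\mathbb Z_2^2$.
4. The term $\mathit{set}_{e,g};(C_j(q,\beta,\rho[e\mapsto g])\parallel\mathit{Lock})$ for each bit $g$ and each link $e$ at $j$ with $\rho(e)$ undefined.
5. The terms $y?;(C\parallel Z^{i(e,g)})$ and $y!;(C\parallel Z^{M-i(e,g)})$ whenever $\rho(e)=g$.
6. The terms $[y];(C\parallel Z^h)$ for $0\le h\le2M$, except that $h=M$ is omitted if $C$ is *satisfied*.

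We call $C$ satisfied if all links at $j$ are marked in $\rho$, each coordinate of $\beta$ is the sum modulo 2 of the marks on the links with that index, and $q=\mathit{goal}$ in case $j=1$. Note that the label in item 4 does not reveal which end of the link is being marked.

A *system* is a parallel composition of one variable $C_j(\ldots)$ for each $j$ with copies of $Z,\mathit{Lock},U_0,U_1$, taken up to order and $\bot$ components. It is *clean* if it has no marks and no $\mathit{Lock}$. Two clean systems that differ only in their hidden vectors represent a position, in which $\varepsilon$ is the difference between their sums $\sum_j\beta_j$. Let $d_1,d_2$ represent the given position. The construction has polynomial size.

Call a system *quiet* if none of its $[y]$-transitions creates exactly $M$ copies of $Z$. A handshake on $y$ between marks numbered $i$ and $i'$ creates $M+i-i'$ copies. So a system is quiet iff all its variables $C_j$ are satisfied and the two ends of every link have different marks. In particular, a quiet system has
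$$\textstyle\sum_j\beta_j=(k-1)(1,1).\tag{3}$$

*Proof of (a).* Attacker follows his winning strategy on the left, using the labels $u_i$ and $[x_t]$. When he fires $t$, no component offers $x_t!$. Defender must therefore use a $[x_t]$ summand, which changes the difference by $0$ or $v_t$. Play thus reaches *goal* with $\varepsilon\ne0$.

Attacker now uses *add* and *set* moves to make the left system quiet. Every answer preserves the difference of the sums, so by (3) the right system is not quiet. He then creates exactly $M$ copies of $Z$ on the right with label $[y]$. After any answer the two sides have different numbers of copies of $Z$, and a sequence of *tick* moves distinguishes them.

*Proof of (b).* We first establish two facts.

*Fact 1. Clean systems that differ only in their hidden vectors, and have the same sum, are bisimilar.*

Fix a link $e$. On all systems, consider the involution that exchanges the marks of $e$ at its two ends, whether defined or not, and flips at both ends the coordinate of $\beta$ given by the index of $e$. In a quiet system the two marks differ, so exchanging them flips both. Hence the involution preserves quietness.

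It also maps transitions to transitions with the same label:

- Items 1–3, and handshakes on $x_t$, do not depend on the marks and commute with adding a constant to $\beta$.
- A move $\mathit{set}_{e,g}$ corresponds to the same move at the other end of $e$. Other *set* moves are unchanged.
- The single moves of item 5 depend only on which pairs of a link and a mark occur.
- The possible results of a $[y]$-transition depend only on quietness.

So every system is bisimilar to its image. The links of each index form a path through all automata. Composing these involutions therefore produces every change of the hidden vectors that preserves their sum. This proves Fact 1.

*Fact 2. Two systems that contain $\mathit{Lock}$, differ only in $\beta_1$, and do not have automaton 1 at goal are bisimilar.*

Neither system is quiet. Defender copies every move until Attacker fires a transition $t$ of automaton 1. She answers that move with an $x_t?$ summand, used alone or in a handshake with $\mathit{Lock}$ as the label requires. She chooses $\beta_1$ so that the systems become equal. This proves Fact 2.

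We now prove (b) by induction on $r$, for all pairs that represent a position. By Fact 1 we may assume that the two systems differ only in $\beta_1$. If $\varepsilon=0$, they are equal. Otherwise automaton 1 is not at *goal*. Consider a move on either side.

- A *set* move is copied, and Fact 2 applies.
- A move $x_t?$, or a move $[x_t]$ when an inhibitor of $t$ is present, is answered using an $x_t?$ summand. Defender makes the sums equal, and Fact 1 applies.
- A move $u_i$, or a move $[x_t]$ with no inhibitor present, is a move of the inhibition game. Defender can realise each choice that this game offers her. She picks one from which Attacker cannot force a win within $r-1$ moves.
- Every other move is copied and leaves the represented position unchanged.

In every case the resulting systems are related by $\sim_{r-1}$. ∎

### B. Optimality

**Theorem 3 (Lower Bounds).** For plain policies, which may contain $\mathbf{rcfg}$ prefixes, the following hold.

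(a) Bisimilarity is EXPTIME-hard. It is therefore EXPTIME-complete both for plain and for confined policies.

(b) For every $c\ge1$ there are non-bisimilar policies of size polynomial in $c$ whose projections of depth $2^{2^c}$ are bisimilar.

*Proof.* (a) Acceptance by alternating Turing machines with polynomially bounded tape is EXPTIME-hard [16]. We may assume that each universal state has exactly two instructions for each symbol. Automaton 1 stores the machine state and head position $(q,j)$. Each other automaton stores one tape cell.

An instruction $\iota$ that reads $a$ and writes $a'$ at cell $j$ is simulated as follows.

1. Automaton 1 enters a state $(\iota,j)$. This transition is inhibited by all states of cell $j$ other than $a$.
2. Cell $j$ changes to $a'$, if necessary. Its transitions to $a'$ are inhibited by all states of automaton 1, except the states $(\iota',j)$ in which $\iota'$ writes $a'$.
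3. Automaton 1 leaves $(\iota,j)$ for the next machine state and head position. This transition is inhibited by all states of cell $j$ other than $a'$.

Accepting states have a transition to *goal*. All colours are $0$, except at universal states.

From a universal state $(q,j)$ there is first, for each $v\ne0$, a transition of colour $v$ to a state $(q,j,v)$. Step 1 starts from there. The two instructions for the scanned symbol receive the two nonzero colours other than $v$.

Start with $\varepsilon\ne0$ and the empty multiset. Attacker loses if he uses the colour $\varepsilon$, since Defender can then make the vector $0$ and keep it there. Any other colour leaves it nonzero.

At a universal state Attacker therefore picks $v\ne\varepsilon$. Defender can then choose either nonzero vector other than $v$, and her choice forbids one of the two instructions. So Defender controls the universal choices and Attacker controls the existential ones. Attacker can force a win iff the machine accepts. By Lemma 9, this holds iff $d_1\not\sim d_2$. Theorem 2 gives the matching upper bound.

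(b) Apply the same construction to a deterministic binary counter that uses $O(c)$ cells and accepts after at least $2^c$ steps. Add $U_0$ to the inhibitors in step 1 and $U_1$ to those in step 3. Start with one copy of $U_0$.

Attacker still wins. However, in every machine step he must first remove all copies of $U_0$ and then all copies of $U_1$. Each of these phases at least doubles the multiset, so its size reaches $4^{2^c}$. A move increases the size by at most one. He therefore needs more than $2^{2^c}$ moves, and Lemma 9 applies. ∎

Part (b) shows that only the polynomial in the top exponent of $N(\ell)$ can be improved.

**Corollary 1 (CCS).** Strong bisimilarity is EXPTIME-complete for finite guarded CCS specifications built from inaction, prefixing (including $\tau$), choice and parallel composition.

*Proof.* Lemma 2 and Theorem 2 apply unchanged with $\gamma(a,\bar a)=\tau$.

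For hardness, modify Lemma 9 so that each summand for $t$ in item 1 also creates a process that emits, once, a signal private to $t$. Then rename every label $[x]$ to $\tau$. Part (b) persists, because the new processes are the same on both sides and renaming preserves $\sim_r$. In part (a), Defender must keep the number of these processes equal on both sides, for each $t$. This forces her to answer each $\tau$-move on its original channel, so the same strategy wins. ∎

### C. Unconfined Restriction

**Proposition 2 (No Effective Axiomatization).** The set of bisimilar pairs of policies $\delta_{\mathcal L}(d)$, with $d$ plain and $\mathcal L$ arbitrary, is not recursively enumerable. Hence no proof system with recursively enumerable consequences is sound and ground-complete for these policies.

*Proof.* We follow the idea of [10]. Take a deterministic two-counter machine with both counters initially zero. Represent one unit of counter $i$ by
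$$A_i\triangleq \mathit{dec}_i!;\bot\ \oplus\ \mathit{zero}_i!;A_i.$$
For each instruction $j$ and bit $b$, define $Q_j^b$ as follows.

- For an increment of counter $i$ with successor $j'$, put $Q_j^b\triangleq\mathit{inc};(Q_{j'}^b\parallel A_i)$.
- For a test that decrements and goes to $j'$, or goes to $j''$ on zero, put
$$Q_j^b\triangleq\mathit{dec}_i?;Q_{j'}^b\ \oplus\ [\mathit{zero}_i];Q_{j''}^b\ \oplus\ \mathit{zero}_i?;Q_{j''}^{1-b}.$$
- For the halting instruction, put $Q_j^0\triangleq\mathit{halt};\bot$ and $Q_j^1\triangleq\bot$.

Here *inc* and *halt* are signals. Let $\mathcal L$ contain the sends and receives on the channels $\mathit{dec}_i$ and $\mathit{zero}_i$. Compare $\delta_{\mathcal L}(Q_1^0)$ with $\delta_{\mathcal L}(Q_1^1)$.

While Attacker follows the run of the machine, Defender's answers are forced and the two bits stay different. So Attacker wins if the machine halts. His only way to leave the run is to take a zero branch while a copy of $A_i$ is present. Both bits are then available on both sides, and Defender makes the two states equal. Thus the policies are bisimilar iff the machine does not halt. ∎

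## VI. Conclusions

For confined policies, the infinitary rule of DyNetKAT can be replaced by a single comparison of projections. The depth required is doubly exponential, and bisimilarity is EXPTIME-complete. With an arbitrary outermost restriction, no effective complete system exists. Our results also show that adding handshake communication to BPP changes bisimilarity from PSPACE-complete to EXPTIME-complete.

Two questions remain. Our lower bounds use explicit reconfiguration prefixes, and we have not determined the exact bounds when these are absent. It would also be useful to find a form of confinement that allows nested restrictions.

## References

[1] G. Caltais, H. Hojjat, M. R. Mousavi and H. C. Tunç, "DyNetKAT: An algebra of dynamic networks," arXiv:2102.10035, 2021.

[2] C. J. Anderson, N. Foster, A. Guha, J.-B. Jeannin, D. Kozen, C. Schlesinger and D. Walker, "NetKAT: Semantic foundations for networks," *POPL*, 2014.

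[3] G. Caltais, M. Zangiabady and E. Zvirbulis, "Tracer: A tool for race detection in software defined network models," arXiv:2410.23763, 2024.

[4] S. Christensen, Y. Hirshfeld and F. Moller, "Bisimulation equivalence is decidable for basic parallel processes," *CONCUR*, 1993.

[5] S. Christensen, *Decidability and Decomposition in Process Algebras*, PhD thesis, University of Edinburgh, ECS-LFCS-93-278, 1993.

[6] I. A. Lomazova, V. A. Bashkin and P. Jančar, "Resource bisimilarity in Petri nets is decidable," *Fundamenta Informaticae* 186, 2022.

[7] P. Jančar, "Strong bisimilarity on basic parallel processes is PSPACE-complete," *LICS*, 2003.

[8] J. Srba, "Strong bisimilarity and regularity of basic parallel processes is PSPACE-hard," *STACS*, 2002.

[9] F. Laroussinie and Ph. Schnoebelen, "The state explosion problem from trace to bisimulation equivalence," *FoSSaCS*, 2000.

[10] P. Jančar, "Undecidability of bisimilarity for Petri nets and some related problems," *Theoretical Computer Science* 148, 1995.

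[11] R. Milner and F. Moller, "Unique decomposition of processes," *Theoretical Computer Science* 107, 1993.

[12] Y. Hirshfeld, M. Jerrum and F. Moller, "A polynomial-time algorithm for deciding bisimulation equivalence of normed basic parallel processes," *Mathematical Structures in Computer Science* 6, 1996.

[13] J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica* 12, 1992.

[14] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Information Processing Letters* 16, 1983.

[15] L. Pottier, "Minimal solutions of linear Diophantine systems: Bounds and algorithms," *RTA*, 1991.

[16] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *Journal of the ACM* 28, 1981.
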